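# On the Measure of the Directional Stationary Values of Piecewise Quadratic Programs in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

In finite dimensions, a difference-max quadratic program has finitely many directional stationary values. This paper examines what remains of that property in a separable Hilbert space. The values attained with at most two active pieces always form a Lebesgue null set, whereas three pieces can produce an interval. For three pieces, the exact threshold is that their Hessians differ by trace-class operators. For more pieces we bound the threshold from both sides and determine it for diagonal programs. We also show that Sard's theorem for quadratic maps on Hilbert space holds in target dimension two and fails in target dimension three.

## 1 Introduction.

Luo and Tseng [12, Lemma 3.1] proved that a quadratic program has finitely many stationary values. Their argument makes no use of the dimension of the space. Cui and Pang [4, Proposition 8] extended the conclusion to a difference of maxima of quadratic functions, at the directional stationary points where at most two pieces of the first maximum are active. Their argument counts the roots of a determinant, and so depends on the dimension. In $\mathbb R^d$, the restriction to two pieces can be removed by the semialgebraic Sard theorem [2], again by finite-dimensional means. We ask which part of the phenomenon is independent of the dimension, and whether the number of active pieces then matters.

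It turns out that in Hilbert space the boundary between two and three pieces is intrinsic. Beyond two pieces, the answer is governed by the decay of the eigenvalues of the differences of their Hessians. If these eigenvalues are $p$-summable, the set of stationary values behaves as follows.

| Active pieces | Always null | Can contain an interval |
|---|---|---|
| $2$ | with no decay assumption | never |
| $3$ | $p\le 1$ | $p>1$ |
| $k\ge4$ | $p\le 1/(k-1)$ | $p>1/(k-2)$ |
| $k\ge4$, diagonal programs | $p\le 1/(k-2)$ | $p>1/(k-2)$ |

The gap in the third row is left open. The positive result in that row comes from an estimate that also applies in $\mathbb R^d$, where it bounds the number of clusters of stationary values independently of $d$.

The closest earlier work concerns Sard's theorem for polynomials on Hilbert space. Kupka [10] gave a cubic counterexample. Lerario, Rizzi and Tiberio [11], building on Yomdin [15], proved the theorem under exponentially fast finite-dimensional approximation and gave counterexamples in every degree at least three. They expected it to hold without approximation hypotheses in degree two [11, Remark 3]. Our positive results need only polynomial decay, and Proposition 14 disproves that expectation.

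## 2 Piecewise Quadratic Programs in Hilbert Space.

Let $H$ be a real separable Hilbert space. A *quadratic function* has the form $q(x)=\frac12\langle Px,x\rangle+\langle b,x\rangle+\alpha$, where the Hessian $P$ is bounded and self-adjoint. We consider

$$\underset{x\in X}{\text{minimize}}\quad \psi(x)\triangleq\max_{1\le i\le k_1}\psi_{1i}(x)-\max_{1\le j\le k_2}\psi_{2j}(x), \tag{1}$$

where all $\psi_{1i}$ and $\psi_{2j}$ are quadratic and $X\subseteq H$ is defined by $\ell$ continuous linear inequalities. A point $x\in X$ is *d-stationary* if $\psi'(x;y-x)\ge0$ for all $y\in X$.

For $k\ge2$, let $V_k$ be the set of values of $\psi$ at the d-stationary points where at most $k$ indices attain the first maximum. Let $V_k(R)$ be the subset obtained from points of norm at most $R$. Throughout, *null* refers to Lebesgue measure and $\dim$ to Hausdorff dimension.

For a self-adjoint operator $P$, let $s_n(P)$ be its distance in operator norm from the self-adjoint operators of rank at most $n$. For compact $P$, this is the $(n+1)$-st largest modulus of an eigenvalue. The Schatten class $\mathcal S_p$, $p>0$, is defined by $\sum_n s_n(P)^p<\infty$; thus $\mathcal S_1$ is the trace class. We put

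$$s_n\triangleq\max_{i,i'}\,s_n(\nabla^2\psi_{1i}-\nabla^2\psi_{1i'}),$$

and say that (1) is *of class* $\mathcal S_p$ if $\sum_n s_n^p<\infty$. This places no condition on the $\psi_{2j}$, or on a quadratic term common to all the $\psi_{1i}$.

Our upper bounds are proved for systems of the form

$$q_1(x)=\dots=q_m(x)=0,\qquad \nabla q_0(x)+\sum_{l=1}^m\lambda_l\nabla q_l(x)=0,\qquad \lambda\in[-1,1]^m, \tag{2}$$

where $q_l$ is quadratic with Hessian $P_l$. The *value* of a solution $(x,\lambda)$ is $q_0(x)$. We write $L(x,\lambda)\triangleq q_0(x)+\sum_l\lambda_lq_l(x)$. The following reduction is essentially the one used in [4].

**Lemma 1.** There is a finite family of systems (2), with $m=k-1$ and posed on closed subspaces of $H$, such that every element of $V_k(R)$ is the value of a solution with $\|x\|\le R$. The size of the family is bounded in terms of $k_1,k_2,\ell$, and $s_n(P_l)\le s_n$ for $l\ge1$.

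**Proof.** Let $\bar x$ be d-stationary. Let $i_0,\dots,i_{m'}$, with $m'\le m$, attain the first maximum, and let $j$ attain the second. Write the affine subspace defined by the active constraints as $x^0+E$ with $x^0\perp E$, so that $\|\bar x-x^0\|\le\|\bar x\|$. Every $d\in E$ is a feasible direction, hence

$$\max_l\,\langle\nabla(\psi_{1i_l}-\psi_{2j})(\bar x),d\rangle\ge\psi'(\bar x;d)\ge0 .$$

By separation, a convex combination of these gradients is orthogonal to $E$. Take $q_0=\psi_{1i_0}-\psi_{2j}$ and $q_l=\psi_{1i_l}-\psi_{1i_0}$, evaluated at $x^0+x$ for $x\in E$, and put $q_l=0$ for $l>m'$. Compression to $E$ does not increase $s_n(\cdot)$. $\square$

Conversely, a solution of (2) with $\lambda\ge0$ and $\sum_l\lambda_l\le1$ is an unconstrained d-stationary point of $q_0+\max(0,q_1,\dots,q_m)$.

Our examples use an infinite version of the secular equation of constrained eigenvalue problems [5]. The next lemma is verified by substitution.

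**Lemma 2.** Let $(t_\nu)$ be a bounded real sequence, $(a_\nu)$ an absolutely summable sequence of nonzero reals with signs $\epsilon_\nu$, and $(\sigma_\nu)$ a bounded positive sequence. On $\ell^2$, define

$$q_1(x)\triangleq\sum_\nu\epsilon_\nu\sigma_\nu x_\nu^2,\qquad q_0(x)\triangleq\sum_\nu\Big(2\sqrt{|a_\nu|\sigma_\nu}\;x_\nu-\epsilon_\nu\sigma_\nu t_\nu x_\nu^2\Big).$$

If $\lambda\in\mathbb R$ is such that $x_\nu\triangleq\epsilon_\nu\sqrt{|a_\nu|/\sigma_\nu}\,/(t_\nu-\lambda)$ defines an element $x$ of $\ell^2$, then $\nabla q_0(x)+\lambda\nabla q_1(x)=0$ and

$$q_1(x)=\sum_\nu\frac{a_\nu}{(t_\nu-\lambda)^2},\qquad q_0(x)+\lambda q_1(x)=\sum_\nu\frac{a_\nu}{t_\nu-\lambda}.$$

## 3 Linearly Constrained Programs.

We begin with two active pieces.

**Proposition 3.** For $m=1$, the values of (2) form a null set. Hence $V_2$ is null for every program (1).

**Proof.** Let $(x,\lambda)$ and $(y,\mu)$ be solutions, and put $d=y-x$. Expanding $L(\cdot,\lambda)$ at $x$ and $L(\cdot,\mu)$ at $y$, as in [12], gives

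$$q_0(y)-q_0(x)=\tfrac12\langle(P_0+\lambda P_1)d,d\rangle=-\tfrac12\langle(P_0+\mu P_1)d,d\rangle .$$

Averaging the two expressions, we obtain

$$q_0(y)-q_0(x)=\tfrac14(\lambda-\mu)\langle P_1d,d\rangle. \tag{3}$$

In particular, the value is a function $g(\lambda)$ of the multiplier.

Cover the space by countably many closed balls of diameter $\varepsilon$. Let $\Lambda_j$ be the set of multipliers of the solutions in the $j$-th ball. It is a projection of a closed subset of a Polish space, hence analytic and Lebesgue measurable. By (3), $g$ is Lipschitz on $\Lambda_j$ with constant $\varepsilon^2\|P_1\|/4$. The sets $\Lambda_j\setminus\bigcup_{i<j}\Lambda_i$ are disjoint subsets of $[-1,1]$, so the range of $g$ has outer measure at most $\varepsilon^2\|P_1\|/2$. Let $\varepsilon\downarrow0$. $\square$

**Remark 4.** Separability is needed. On $\ell^2([0,1])$, take $q_0(x)=-\sum_t tx_t^2$ and $q_1(x)=\|x\|^2-1$. The $t$-th basis vector solves (2) with multiplier $t$ and value $-t$.

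With two multipliers, a Lipschitz estimate no longer suffices. We obtain a quadratic estimate by attaching a second vector to each solution, using the sign of its homogenized Lagrangian. The two vectors are then added, as in Minty's parametrization of a monotone set [13].

**Proposition 5.** Suppose that $P_1,\dots,P_m$ are trace class. The values of (2) form a null set if $m=2$, and a set of dimension at most $1/2$ if $m=1$. Hence, for a program of class $\mathcal S_1$, the set $V_3$ is null and $\dim V_2\le1/2$.

**Proof.** It suffices to consider solutions with $\|x\|\le R$.

*Step 1: homogenization.* Put $\hat x=(x,1)$ and $e=(0,1)$, and write $q_l(x)=\langle A_l\hat x,\hat x\rangle$ with $A_l$ self-adjoint. The operators $A_1,\dots,A_m$ are trace class. To a solution $(x,\lambda)$ with value $v$, associate

$$M\triangleq A_0+\sum_{l=1}^m\lambda_lA_l-v\,e\otimes e .$$

The gradient equation says that $M\hat x$ is a multiple of $e$. Since $\langle M\hat x,\hat x\rangle=0$, it follows that $M\hat x=0$. If primes denote the data of another solution, the equations $q_l(x)=0$ give $\langle M'\hat x,\hat x\rangle=v-v'$.

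*Step 2: a monotonicity inequality.* Fix finitely many solutions, and compress all operators to the span of $e$ and their vectors $\hat x$. The relations of Step 1 are preserved. Let $(a_i,f_i)$ and $(a'_j,f'_j)$ be orthonormal eigensystems of $M$ and $M'$, with $a_1=0$ and $f_1=\hat x/\|\hat x\|$. With the convention $\operatorname{sgn}0=0$,

$$\operatorname{tr}\big[(M-M')(\operatorname{sgn}M-\operatorname{sgn}M')\big]=\sum_{i,j}(a_i-a'_j)(\operatorname{sgn}a_i-\operatorname{sgn}a'_j)\langle f_i,f'_j\rangle^2 .$$

Every term is nonnegative. The terms with $i=1$ sum to $\langle|M'|f_1,f_1\rangle\ge|v-v'|/\|\hat x\|^2$. Define

$$\tau_0\triangleq\langle(\operatorname{sgn}M)e,e\rangle,\qquad \tau\triangleq\big(\operatorname{tr}(A_l\operatorname{sgn}M)\big)_{l=1}^m .$$

Then $|\tau_0|\le1$, each $|\tau_l|$ is at most the trace norm of the original $A_l$, and

$$\frac{|v-v'|}{1+R^2}\le\langle\lambda-\lambda',\tau-\tau'\rangle-(v-v')(\tau_0-\tau_0'). \tag{4}$$

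The bounds on $(\tau_0,\tau)$ do not depend on the chosen finite family. By Tychonoff's theorem, we can therefore assign a pair $(\tau_0,\tau)$ with these bounds to every solution so that (4) holds for any two solutions.

Divide the solutions into finitely many classes, in each of which $\tau_0$ varies by at most $1/(2+2R^2)$. Within a class, (4) gives

$$|v-v'|\le2(1+R^2)\langle\lambda-\lambda',\tau-\tau'\rangle\le C\,|(\lambda+\tau)-(\lambda'+\tau')|^2,\qquad C\triangleq\tfrac12(1+R^2).$$

Thus $v=g(\lambda+\tau)$, where $g$ is defined on a bounded set $U\subset\mathbb R^m$ and satisfies $|g(u)-g(u')|\le C|u-u'|^2$. Extending $g$ by continuity, we may take $U$ compact. For $m=1$, this gives $\dim g(U)\le1/2$.

*Step 3: the case $m=2$.* We use a density argument familiar from the sharp form of Sard's theorem [1]. Covering by squares shows that $g$ maps null subsets of $U$ to null sets.

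Let $u$ be a density point of $U$ and $J$ a positive integer. For all small $\rho$, every point of the disc $B(u,\rho)$ lies within $\rho/J$ of $U$. Any $u'\in U\cap B(u,\rho)$ can then be reached from $u$ by $J$ steps in $U$, each of length at most $3\rho/J$. Hence $|g(u')-g(u)|\le9C\rho^2/J$.

By Vitali's theorem, disjoint discs of this kind, with $\rho\le1$, cover $U$ up to a null set. Their total area is bounded independently of $J$. So $g(U)$ has measure $O(1/J)$ for every $J$, and is null. $\square$

To show that the trace class cannot be enlarged, we build a secular function whose derivative vanishes on a Cantor set. The building block is a uniform version of Runge's theorem.

**Lemma 6.** For every $\theta>0$ there are a finite set $T\subset(2,3)$ and a constant $C$ with the following property. Let $f$ be holomorphic on $|z|<2$, real on the real axis, and bounded by $1$ in modulus. Then some $r(z)=\sum_{t\in T}a_t/(t-z)$, with real $|a_t|\le C$, satisfies

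$$|r(z)-f(z)|\le\theta\quad(|z|\le1),\qquad |r(z)|\le3\theta/|z|\quad(|z|\ge3).$$

**Proof.** Consider the function equal to $f$ on $|z|\le1$ and to $0$ on $\{|z|\ge3\}\cup\{\infty\}$. By Runge's theorem on the sphere, it is a uniform limit of polynomials in $1/(\frac52-z)$. Their constant terms tend to zero and can be dropped. Each higher power is a uniform limit of divided differences of $1/(t-z)$ at nodes $t$ near $\frac52$. Averaging $r(z)$ with $\overline{r(\bar z)}$ makes the coefficients real.

By Montel's theorem, finitely many approximants achieve accuracy $\theta$ for all admissible $f$. This gives $T$ and $C$. The last inequality follows from the maximum principle for $zr(z)$ on $|z|\ge3$. $\square$

Call (1) *diagonal* if $X=H$, all its Hessians are diagonal in one orthonormal basis, and the $\psi_{1i}$ have the same linear term.

**Proposition 7.** Let $k\ge2$, $p>0$ and $\gamma<\min\{1,(k-1)p/(p+1)\}$. There is a diagonal program whose objective is a maximum of $k$ quadratic functions, all with Hessians in $\mathcal S_p$, such that $\dim V_k>\gamma$. If $(k-2)p>1$, the program can be chosen so that every value in $[0,1]$ is attained on a compact set of d-stationary points.

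**Proof.** Fix an integer $N\ge2$, and put $K=4N$ and $B=K(2N)^{1/p}$. Constants $C$ below may depend on $N$ and $p$.

*Step 1: a tree of discs.* For a word $w=(d_1,\dots,d_j)$ with digits in $\{0,\dots,N-1\}$, put

$$c_w\triangleq4\sum_{i\le j}d_iK^{-i},\qquad v_w\triangleq\sum_{i\le j}d_iB^{-i},\qquad D_w\triangleq\{z\in\mathbb C:|z-c_w|\le K^{-j}\}.$$

Distinct centers at level $j$ differ by nonzero multiples of $4K^{-j}$, and the concentric double of each disc lies in its parent. At most $N^{j-i+1}$ words $w'$ of length $j$ first differ from $w$ at position $i$, and their discs are at distance at least $2K^{-i}$ from $D_w$. Consequently,

$$\sum_{w'\ne w}\frac{K^{-j}}{|z-c_{w'}|}\le\frac N2\sum_{i\le j}4^{i-j}\le N\qquad(z\in D_w). \tag{5}$$

*Step 2: the secular function.* Starting with $\varphi_0=0$, we construct real rational functions $\varphi_j$ with $|\varphi_j-v_w|\le B^{-j}$ on every disc $D_w$ of level $j$. Given $\varphi_{j-1}$, we have $|v_w-\varphi_{j-1}|\le2B^{1-j}$ on the double of $D_w$. Apply Lemma 6, with $\theta=1/(2B(1+3N))$, to

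$$f_w(z)\triangleq\frac{v_w-\varphi_{j-1}(c_w+K^{-j}z)}{2B^{1-j}} .$$

With the resulting functions $r_w$, set

$$\varphi_j(z)\triangleq\varphi_{j-1}(z)+2B^{1-j}\sum_w r_w\big(K^j(z-c_w)\big).$$

By (5), the error on $D_w$ is at most $2B^{1-j}\theta(1+3N)=B^{-j}$, as required.

This step adds at most $CN^j$ terms $a_\nu/(t_\nu-z)$, which we call the terms of level $j$. They satisfy $|a_\nu|\le C(BK)^{-j}$. Their poles belong to the sets $c_w+K^{-j}T$, so they avoid all discs of level $j$.

For an infinite word, put $\lambda=4\sum_i d_iK^{-i}\in[0,1]$. The disc of radius $K^{-j-1}$ about $\lambda$ lies in a disc of level $j$, so Cauchy's estimate gives $|\varphi_j'(\lambda)|\le K(K/B)^j$. The same inclusion and the spacing of the centers give

$$\sum_{\text{level }j}\frac{|a_\nu|}{(t_\nu-\lambda)^2}\le C(BK)^{-j}K^{2j}\sum_{i\ge1}i^{-2}\le C(K/B)^j. \tag{6}$$

Since $B>K$, we may pass to the limit, with absolute convergence:

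$$\sum_\nu\frac{a_\nu}{t_\nu-\lambda}=\sum_id_iB^{-i},\qquad\sum_\nu\frac{a_\nu}{(t_\nu-\lambda)^2}=0 .$$

*Step 3: one multiplier.* Discard any zero terms and apply Lemma 2 with $\sigma_\nu=j^2(K/B)^j$ at level $j$. Both Hessians lie in $\mathcal S_p$, because $\sum_\nu\sigma_\nu^p\le C\sum_jj^{2p}2^{-j}$. By (6), the coordinates of level $j$ contribute at most $C/j^2$ to $\|x\|^2$. We thus obtain a relatively compact family of solutions of (2) with $m=1$. Their multipliers lie in $[0,1]$, and their values are all the sums $\sum_id_iB^{-i}$.

*Step 4: several multipliers.* We add Cantor sets of values, as in the example of [7]. With $m=k-1$, define on $(\ell^2)^m$

$$\psi(x^1,\dots,x^m)\triangleq\sum_{l=1}^mN^{l-1}q_0(x^l)+\max\big\{0,\;mq_1(x^1),\;\dots,\;mN^{m-1}q_1(x^m)\big\}.$$

Any $m$ solutions $(x^l,\lambda_l)$ from the closure of the family in Step 3 give a d-stationary point, with multipliers $\lambda_l/m$. The resulting values include every sum $\sum_ie_iB^{-i}$ with $e_i\in\{0,\dots,N^m-1\}$.

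If $N^m\ge B$, these sums cover $[0,1]$ by the greedy expansion. This happens for large $N$ when $m-1>1/p$. If $N^m<B$, they form a self-similar set with disjoint pieces, of dimension $m\log N/\log B$. This ratio tends to $mp/(p+1)$ as $N\to\infty$. $\square$

Proposition 7 shows that $V_2$ can be uncountable, with dimension arbitrarily close to one, and that the bound $1/2$ in Proposition 5 is optimal. For three pieces, the two propositions give the following.

**Corollary 8.** The set $V_3$ is null for every program of class $\mathcal S_p$ if and only if $p\le1$.

### 3.1 More than three active pieces.

For larger $k$, we approximate the differences of the Hessians by operators of finite rank and use complex algebraic geometry. The degree of an algebraic set means the sum of the degrees of its irreducible components. We need two standard facts.

**(F1)** If a complex affine algebraic set $W$ has pure dimension $d$, its $2d$-dimensional volume in a ball of radius $\rho$ is at most $(\deg W)\pi^d\rho^{2d}/d!$. If the center lies in $W$, the volume is at least $\pi^d\rho^{2d}/d!$ (Lelong's inequality). See [3].

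**(F2)** Degree is submultiplicative under intersection, and does not increase on passing to the closure of an affine image [8]. The Segre variety $\{(u,\lambda,\lambda\otimes u):u\in\mathbb C^r,\ \lambda\in\mathbb C^m\}$ has degree $\binom{r+m}{m}$.

The next lemma is a quantitative Sard theorem in the sense of [15]. The corresponding bound in [11, Theorem G] grows exponentially with the number of variables. Here only the degree of the gradient graph enters.

**Lemma 9.** Let $f$ be a polynomial on $\mathbb C^d$, and suppose that $W\triangleq\{(z,\nabla f(z))\}$ has degree at most $\Delta$, where $\Delta\ge3$. For $\rho,\eta>0$, the set $\{f(z):|z|\le\rho,\ |\nabla f(z)|\le\eta\}$ is covered by $C_0\Delta$ discs of radius $\rho\eta\log\Delta$, where $C_0$ is an absolute constant.

**Proof.** Put $\theta=1/(2\log\Delta)<1/2$. Rescaling $z$ and $f$, we may assume $\rho=\eta=\sqrt\theta$. It suffices to bound the number of admissible points $z_i$ whose values are pairwise at least $1/2$ apart. The corresponding points $Z_i\in W$ satisfy $|Z_i|^2\le2\theta$.

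*Step 1: Gaussian densities.* For $a\in\mathbb C^{2d}$ and $t>0$, let $\gamma_{a,t}$ be the measure on $W$ with density $(\pi t)^{-d}e^{-|Z-a|^2/t}$. By (F1), its mass $\Theta(a,t)$ is at most $\Delta$.

Since $W$ is a minimal submanifold of real dimension $2d$, the Laplacian of this density on $W$ equals the density times $4|(Z-a)^\top|^2/t^2-4d/t$. Here $\top$ and $\perp$ denote tangential and normal components. The Laplacian integrates to zero, because $W$ has polynomial volume growth. Differentiating $\Theta$ therefore gives the stationary case of Huisken's formula [9],

$$t^2\,\partial_t\Theta(a,t)=\int|(Z-a)^\perp|^2\,d\gamma_{a,t}.$$

It follows that

$$\int_1^2\!\!\int|(Z-a)^\perp|^2\,d\gamma_{a,t}\,dt\le4\Delta. \tag{7}$$

*Step 2: a modified value.* Write $Z=(z,\xi)$, and define $h\triangleq f-\frac12z\cdot\xi$ on $W$, where the dot product is bilinear. Then

$$dh=\tfrac12(\xi\cdot dz-z\cdot d\xi).$$

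The Hessian of $f$ is symmetric, so the form $\xi\cdot z'-z\cdot\xi'$ vanishes on pairs of tangent vectors of $W$. Hence $|dh|\le\frac12|Z^\perp|$. By (7), the measure $d\nu_a\triangleq(1+|dh|^2)\,d\gamma_{a,t}\,dt$ on $W\times[1,2]$ satisfies

$$\int d\nu_a\le\Delta\big(3+\tfrac12|a|^2\big). \tag{8}$$

Put $\chi_i\triangleq\exp(-|h-h(Z_i)|^2/2)$. The values $f(z_i)$ are separated and $|h(Z_i)-f(z_i)|\le1/4$, so $\sum_i\chi_i$ is bounded by an absolute constant $C_1$. The volume element of the graph of $h$ over $W$ is $1+|dh|^2$ times that of $W$. Lelong's inequality for this graph, centered at $(Z_i,h(Z_i))$, therefore gives $\int\chi_i\,d\nu_{Z_i}\ge1$.

*Step 3: moving the centers to the origin.* We have

$$|Z-a|^2=(1-\theta)|Z|^2+\theta|Z-a/\theta|^2-(1/\theta-1)|a|^2 .$$

Taking $a=Z_i$ and using Hölder's inequality, (8), and $\chi_i\le1$, we obtain

$$1\le e^2\Big(\int\chi_i\,d\nu_0\Big)^{1-\theta}\big(\Delta(3+1/\theta)\big)^\theta\le e^{9/2}\Big(\int\chi_i\,d\nu_0\Big)^{1-\theta}.$$

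Thus $\int\chi_i\,d\nu_0\ge e^{-9}$. Summing over $i$ and applying (8) with $a=0$ bounds the number of points by $3e^9C_1\Delta$. $\square$

**Proposition 10.** For all $n\ge1$, $R>0$ and $s>s_n$, the set $V_k(R)$ is covered by $Cn^{k-1}$ intervals of length $sR^2\log(n+1)$, where $C$ depends only on $k,k_1,k_2,\ell$. For a program of class $\mathcal S_p$, one has $\dim V_k\le(k-1)p$, and $V_k$ is null if $p\le1/(k-1)$.

**Proof.** We prove the assertions for a system (2) with $s_n(P_l)\le s_n$. It suffices to bound the size of a finite family of solutions whose values are pairwise at least $sR^2\log(n+1)$ apart. Restricting to the span of these solutions, we may assume that the space is finite-dimensional.

Replace each $P_l$, $l\ge1$, by a self-adjoint $P'_l$ of rank at most $n$ with $\|P_l-P'_l\|\le s$. Let $L'$ be the resulting Lagrangian, and put $f(y,\lambda)\triangleq L'(Ry,\lambda)$. For a solution with value $v$, the point $z=(x/R,\lambda)$ satisfies

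$$|z|\le\sqrt{m+1},\qquad|\nabla f(z)|\le2msR^2,\qquad|f(z)-v|\le msR^2 .$$

Let $u$ be the projection of $y$ on the sum of the ranges of the $P'_l$, a space of dimension $r\le mn$. After complexification, the gradient graph of $f$ is an affine image of

$$\big\{(y,\lambda,\lambda\otimes u,c):\ c_l=u\cdot P'_lu,\ \ l=1,\dots,m\big\}.$$

By (F2), its degree is at most $2^m\binom{r+m}{m}\le(6n+6)^m$; compare the algebraic degree of quadratically constrained programs in [14]. By Lemma 9, the values of our family lie in $O(n^m)$ intervals of length $O(sR^2\log(n+1))$. The family therefore has $O(n^m)$ members, which proves the covering bound.

If $\sum_n s_n^p<\infty$, monotonicity gives $s_n=o(n^{-1/p})$, and the dimension bound follows. If $p\le1/m$, then $\sum_n s_n^{1/m}<\infty$, so $\liminf_n n\log(n+1)\,s_n^{1/m}=0$. The total length of the cover can thus be made arbitrarily small. $\square$

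For diagonal programs, the intervals can be shortened by a further factor of $n$. The resulting exponents match those of Proposition 7 for every $k$.

**Proposition 11.** For a diagonal program, the intervals in Proposition 10 may be taken of length $sR^2/n$. If the program is of class $\mathcal S_p$, then $\dim V_k\le(k-1)p/(p+1)$, and $V_k$ is null if $(k-2)p\le1$.

**Proof.** In the systems of Lemma 1, all Hessians are now diagonal and $q_1,\dots,q_m$ have no linear terms. Write $x=(u,w)$, where $u$ consists of the $r\le mn$ coordinates at which some $P_l$, $l\ge1$, has an entry of modulus greater than $s$. Then $L=L_1(u,\lambda)+L_2(w,\lambda)$, with all constant terms of the $q_l$ placed in $L_1$.

Put $\kappa=sR^2$ and $c\triangleq\nabla_\lambda L_1$. At solutions of norm at most $R$, the equations (2) give

$$|c_l|=\tfrac12|\langle P_lw,w\rangle|\le\frac\kappa2,\qquad L_2(w,\lambda)-L_2(w',\lambda')=\tfrac12\sum_l(\lambda_l-\lambda'_l)\langle P_lw,w'\rangle .$$

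Define $Z=(Z_1,Z_2,Z_3)\triangleq(n\lambda,\,c/\kappa,\,nL_1/\kappa)$. If two solutions satisfy $|Z-Z'|\le2$, their values differ by at most $(2+\sqrt m)\kappa/n$. It therefore suffices to show that a family of solutions whose points $Z$ are pairwise more than $2$ apart has $O(n^m)$ members.

Let $Y\triangleq\{(u,\lambda)\in\mathbb C^{r+m}:\nabla_uL_1=0\}$, and let $W$ be the Zariski closure of $Z(Y)$. Since $dL_1=c\cdot d\lambda$ along $Y$, we have $dZ_3=Z_2\cdot dZ_1$ at the regular points of $W$. The open unit balls about our points are disjoint. They lie in the region $G$ where each coordinate of $Z_1$ is within $1$ of $[-n,n]$ and each coordinate of $Z_2$ has modulus less than $2$.

Let $W_d$ be the union of the $d$-dimensional components of $W$. By Lelong's inequality, it remains to show that $W_d\cap G$ has $2d$-dimensional volume $O(n^m)$ for each $d$, where volume means cardinality if $d=0$.

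This volume is the sum of the volumes, counted with multiplicity, of the projections on the $d$-dimensional coordinate subspaces. Because $dZ_3=Z_2\cdot dZ_1$ and $Z_2$ is bounded on $G$, we may omit the projections involving $Z_3$ at the cost of a constant factor. Consider a projection on coordinates $I$ of $Z_1$ and $J$ of $Z_2$, with $|I|+|J|=d$. The image of $G$ has volume $O(n^{|I|})$.

Subsets of $W_d$ of lower dimension project to null sets. Hence almost every fiber in $W_d$ is finite, lies in $Z(Y)$, and avoids the other components of $W$. Each of its points is then the image of an irreducible component of

$$Y\cap\{\lambda_I=\text{const},\ c_J=\text{const}\}.$$

After fixing $\lambda_I$, this set is cut out of a Segre variety by hyperplanes and at most $m$ quadrics. By (F2), it has at most $2^m\binom{r+m-|I|}{m-|I|}=O(n^{m-|I|})$ components. Multiplying the two estimates gives $O(n^m)$, as required.

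The remaining assertions follow from $s_n=o(n^{-1/p})$. $\square$

The last proof uses the separation of $L$ into $L_1$ and $L_2$. For three pieces, Proposition 5 dispenses with this structure. We have not been able to do so for four or more.

**Conjecture:** For $k\ge4$, the set $V_k$ is null for every program of class $\mathcal S_{1/(k-2)}$.

## 4 A Quadratic Program with Two Ball Constraints.

A quadratic function on a ball in $H$ has a null set of d-stationary values. Indeed, the interior stationary points share one value, and the boundary ones solve (2) with $m=1$ after the constraint is multiplied by a suitable integer. With two balls the conclusion fails, and small changes of the radii do not restore it.

**Proposition 12.** There are quadratic functions $q_0,\tilde q_0$ on $\ell^2$ such that, for every $(r_1,r_2,v)$ in $\Omega\triangleq[0.9,1.1]^2\times[-3.5,-2.5]$, the number $v$ is a d-stationary value of

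$$\underset{x,y\in\ell^2}{\text{minimize}}\quad q_0(x)+\tilde q_0(y)\qquad\text{subject to}\quad\|x\|^2\le r_1,\quad\|y\|^2\le r_2 .$$

**Proof.** We construct finite sums $F_j$ and $G_j$ of terms $a/(t-\cdot)$, with $a>0$ and $t\in(1,2)$. Start with $F_0=G_0=0$. Terms are added to $F$ at odd steps and to $G$ at even steps. For $\omega=(r_1,r_2,v)$, put

$$E_j(\omega,\lambda,\mu)\triangleq F_j(\lambda)-r_1\lambda+G_j(\mu)-r_2\mu-v .$$

Let $O_j$ be the open set of $(\omega,\lambda,\mu)\in\mathbb R^3\times(1,2)^2$, away from the poles, on which $F_j'(\lambda)<r_1$, $G_j'(\mu)<r_2$, and, for $1\le i\le j$,

$$|E_i|<2^{-i},\qquad r_1-F_i'(\lambda)<2^{-i}\ \ (i\text{ odd}),\qquad r_2-G_i'(\mu)<2^{-i}\ \ (i\text{ even}). \tag{9}$$

A *witness* for $\omega$ at step $j$ is a pair $(\lambda,\mu)$ with $(\omega,\lambda,\mu)\in O_j$ and $E_j=0$. We maintain that every $\omega\in\Omega$ has a witness. At step $0$, take $\lambda=\mu=-v/(r_1+r_2)$.

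Let $j$ be odd; the even case is symmetric. Given $\bar\omega\in\Omega$ with witness $(\bar\lambda,\bar\mu)$ at step $j-1$, choose $\kappa>0$ with $0<\bar r_1-F_{j-1}'(\bar\lambda)-\kappa<2^{-j}$. Since $\partial_\mu E_{j-1}<0$, the implicit function theorem provides $\delta>0$ with the following property. Whenever $|\omega-\bar\omega|$, $|\lambda-\bar\lambda|$, $|e|$ and $|e'|$ are less than $\delta$, we have

$$0<r_1-F_{j-1}'(\lambda)-\kappa-e'<2^{-j},$$

and there is a $\mu$ with $(\omega,\lambda,\mu)\in O_{j-1}$ and $E_{j-1}+e=0$.

Cover $\Omega$ by finitely many of these neighborhoods. Let $\kappa_i$ be their constants, and choose distinct points $\lambda_i$ in their $\lambda$-intervals. Set

$$F_j(\lambda)\triangleq F_{j-1}(\lambda)+\sum_i\frac{\kappa_i\rho^2}{\lambda_i+\rho-\lambda}.$$

At $\lambda_i$, the added terms change the value by $O(\rho)$ and the derivative by $\kappa_i+O(\rho^2)$. For small $\rho>0$, every $\omega$ in the $i$-th neighborhood therefore has a witness $(\lambda_i,\mu)$ at step $j$. This completes the induction.

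Now fix $\omega\in\Omega$, and let $(\lambda,\mu)\in[1,2]^2$ be an accumulation point of a sequence of its witnesses, one from each step. At the witness of step $j\ge i$ we have $F_i'\le F_j'<r_1$. Thus $\lambda$ is not a pole of $F_i$, and likewise $\mu$ is not a pole of $G_i$. All the inequalities persist in non-strict form. Hence

$$F_i'(\lambda)\uparrow r_1,\qquad G_i'(\mu)\uparrow r_2,\qquad E_i\to0 .$$

Every pole is within $1$ of $\lambda$ and $\mu$, so the two series and their coefficient sequences converge absolutely.

Apply Lemma 2 to each series with $\sigma_\nu=1$. The resulting functions $q_0,\tilde q_0$ do not depend on $\omega$. The resulting points satisfy $\|x\|^2=r_1$, $\|y\|^2=r_2$ and $q_0(x)+\tilde q_0(y)=v$. They satisfy the Karush–Kuhn–Tucker conditions with positive multipliers $\lambda,\mu$, and so are d-stationary. $\square$

Earlier work on quadratically constrained programs in Hilbert space, such as [6], concerns global solutions. The phenomenon above is of a different kind. Any function on a separable metric space has only countably many locally minimum values, so all but countably many of the values in Propositions 7 and 12 come from stationary points that are not local minimizers.

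## 5 Applications of Results.

### 5.1 Convergence of objective values.

In [4, Proposition 14], finiteness of the stationary values is used to prove convergence of objective values along a nonmonotone iteration. Our results show how far that argument extends.

**Proposition 13.** Let $\{x^\nu\}$ be a relatively compact sequence whose accumulation points are d-stationary for (1), with at most $k$ active pieces in the first maximum. Suppose that $\psi(x^{\nu+1})-\psi(x^\nu)\to0$. Then $\{\psi(x^\nu)\}$ converges if $k=2$, or if $k=3$ and the program is of class $\mathcal S_1$. For $k=3$, the conclusion can fail in every class $\mathcal S_p$ with $p>1$.

**Proof.** The accumulation values form a nonempty compact interval contained in $V_k$. By Propositions 3 and 5, this interval is a point. For the last assertion, choose $x^\nu$ in the compact set of Proposition 7 with $\psi(x^\nu)=\sin^2\sqrt\nu$. $\square$

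### 5.2 Sard's theorem for quadratic maps.

A *critical value* of a map $\Phi:H\to\mathbb R^k$ is the image of a point at which the differential is not surjective.

**Proposition 14.** The following statements hold for maps $\Phi:H\to\mathbb R^k$ with quadratic components.

(a) The critical values form a null set if $k=2$; if $k=3$ and the Hessians are trace class; or if $k\ge4$ and the Hessians lie in $\mathcal S_{1/(k-1)}$.

(b) There is such a map into $\mathbb R^3$, with compact Hessians, whose set of critical values has nonempty interior.

**Proof.** (a) At a critical point the gradients of the components are linearly dependent. Normalize a coefficient of largest modulus to $1$, and let $C_i$ be the set of critical values for which this can be done with the $i$-th coefficient. Each $C_i$ is analytic, hence measurable. Its intersection with a line parallel to the $i$-th axis is the set of values of a system (2) with $m=k-1$. That set is null by Proposition 3, Proposition 5, or the proof of Proposition 10. Fubini's theorem completes the argument.

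(b) In the proof of Proposition 12, apply Lemma 2 with $\sigma_\nu=1/j$ for the terms added at step $j$. All Hessians are then compact. By (9), the terms of step $j$ contribute at most $j2^{3-j}$ to the squared norm of $x$ or $y$, so these points still belong to $\ell^2$. Every point of $\Omega$ is therefore a critical value of

$$\Phi(x,y)\triangleq\big(q_1(x),\ \tilde q_1(y),\ q_0(x)+\tilde q_0(y)\big).\qquad\square$$

The differential of the map in (b) is Lipschitz and takes weakly convergent sequences to norm convergent ones. The map thus has the regularity imposed in [11], and gives a counterexample to the expectation stated there. By (a), its target dimension is the smallest possible.
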